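# How well can one locate without knowing the distance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plastria (2016) showed that the centroid is a $(\sigma+1)$-approximate solution of the minisum location problem for every gauge of skewness $\sigma$. We determine the best factor that any point chosen independently of the gauge can guarantee. For finitely many weighted destinations of affine dimension $k\ge1$ and a given $\sigma$, a linear program yields one point that is $\frac{k}{k+1}(\sigma+1)$-approximate for all gauges of skewness at most $\sigma$. This factor is optimal for every $k$ and $\sigma$, and we identify the extremal instances. If no bound on the skewness is given, one point achieves $(1-\frac{\omega}{k+4})(\sigma+1)$ for all gauges, where the constant $\omega=12\sqrt2-16$ is optimal as $k\to\infty$. Finally, an explicit affine equivariant point achieves $\sigma+\frac{k-1}{k+1}$ for all gauges, which for norms is the optimal factor $2k/(k+1)$.

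*Keywords:* Fermat–Weber problem; 1-median; Centroid; Gauge; Simultaneous approximation

## 1. Introduction

Let $A\subset\mathbb R^d$ be a finite set of destinations, with weights $w_a>0$ summing to 1, whose affine hull has dimension $k\ge1$. A gauge $\nu$ is a finite sublinear function on $\mathbb R^d$ that is positive outside the origin. Its skewness is $\sigma(\nu)=\max_{z\ne0}\nu(-z)/\nu(z)$, so norms are the gauges of skewness 1. A 1-median for $\nu$ is a minimizer $m_\nu$ of

$$f_\nu(x)=\sum_{a\in A}w_a\,\nu(a-x).$$

We judge a point $x$ by its worst performance over all gauges of bounded skewness,

$$R_\sigma(x)=\sup\left\{\frac{f_\nu(x)}{f_\nu(m_\nu)}\;\middle|\;\sigma(\nu)\le\sigma\right\}\qquad(\sigma\ge1).$$

In this notation, Theorem 3 of Plastria (2016) says that the centroid $g=\sum_a w_aa$ satisfies $R_\sigma(g)\le\sigma+1$. The strength of this result is that $g$ is found without any knowledge of the distance.

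For one prescribed distance, better simple rules are known. In the Euclidean case the projection median has factor at most $4/\pi$ in the plane (Durocher & Kirkpatrick, 2009), and the coordinatewise median has factor below 1.55 in every dimension (Gravin & Jia, 2025). But a good point for one norm may be poor for another: the Euclidean 1-median can lose a factor of order $d^{1/4}$ in Manhattan distance (Gravin & Jia, 2026). The robustness part of Plastria's paper was corrected and extended by Comăneci and Plastria (2023). For the value, we know of no earlier worst-case factor below $\sigma+1$ that holds for all gauges at once.

The closest result comes from Banach space theory. Bohnenblust (1938) proved that every hyperplane of an $n$-dimensional normed space is the range of a projection of norm at most $2-2/n$, and Kobos (2015) studied the case of equality. Apply this to the dual of the space of affine functions on $A$, normed by $\sum_aw_a|\ell(a)|$. One obtains a point with factor $2k/(k+1)$ for the norms that embed isometrically in $L_1$, which include Euclidean and planar norms. This argument reaches neither general norms nor the sharp factor for asymmetric gauges.

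Affinely independent destinations show how much may be hoped for. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

**Lemma 1.** *Let $A$ be affinely independent, and let $\lambda_b$ $(b\in A)$ be affine functions on $\mathbb R^d$, summing to 1, that extend the barycentric coordinates. For all $x\in\mathbb R^d$ and $b\in A$,*

$$R_\sigma(x)\ge1+\lambda_b(x)\,\frac{\sigma-(\sigma+1)w_b}{w_b}.\tag{1}$$

*For $\sigma=1$ this remains true if only ellipsoidal norms are admitted.*

**Proof.** Let $\ell$ be the linear part of $\lambda_b$ and put $\nu_0=\max(\ell,-\sigma\ell)$. For $y\in A\setminus\{b\}$ we have $f_{\nu_0}(y)=w_b$, whereas

$$f_{\nu_0}(x)\ge w_b(1-\lambda_b(x))+(1-w_b)\sigma\lambda_b(x).$$

For $\varepsilon>0$ the function $(\nu_0^2+\varepsilon\|\cdot\|^2)^{1/2}$ is a gauge of skewness at most $\sigma$, and it is ellipsoidal when $\sigma=1$. Comparing $x$ with $y$ and letting $\varepsilon\to0$ gives (1). □

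At $x=g$, inequality (1) reads $R_\sigma(g)\ge(\sigma+1)(1-w_b)$. Since $w_b$ may be arbitrarily small, the centroid has worst-case factor $\sigma+1$ in every dimension, and any gain requires another point. On the other hand, every $x$ has some $\lambda_b(x)\ge1/(k+1)$. For an equally weighted simplex this gives

$$R_\sigma(x)\ge\frac{k}{k+1}(\sigma+1)\qquad\text{for all }x\in\mathbb R^d.\tag{2}$$

In Section 2 we show that no instance is worse than this simplex. Section 3 treats unknown skewness, and Section 4 gives an explicit point.

## 2. The best value when the skewness is bounded

The bound for the centroid can be read off from the identity $a-g=(a-y)-\sum_bw_b(b-y)$. We optimize over all identities of this kind. Call a real matrix $T$, indexed by $A\times A$, a *certificate for $x$* if

$$\sum_bT_{ab}=0\quad\text{and}\quad\sum_bT_{ab}\,b=a-x\qquad(a\in A).\tag{3}$$

For instance, $I-\mathbf 1w^{\top}$ is a certificate for $g$. Writing $s^\pm=\max(\pm s,0)$, put

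$$P_b(T)=\frac1{w_b}\sum_aw_aT_{ab}^+,\qquad N_b(T)=\frac1{w_b}\sum_aw_aT_{ab}^-.$$

**Lemma 2.** *If $T$ is a certificate for $x$, then $R_\sigma(x)\le\max_b\,(P_b(T)+\sigma N_b(T))$.*

**Proof.** Let $\sigma(\nu)\le\sigma$ and $y\in\mathbb R^d$. By (3), $a-x=\sum_bT_{ab}(b-y)$, so

$$f_\nu(x)\le\sum_{a,b}w_a(T_{ab}^++\sigma T_{ab}^-)\,\nu(b-y)=\sum_b(P_b(T)+\sigma N_b(T))\,w_b\,\nu(b-y).$$

Now take $y=m_\nu$. □

For a closed interval $J\subset[\frac12,1]$, possibly a single point, define

$$c_J(T)=\max_{b\in A,\ \gamma\in J}\big((1-\gamma)P_b(T)+\gamma N_b(T)\big).$$

Let $\Lambda_J$ be the minimum of $c_J(T)$ over all pairs $(x,T)$ satisfying (3). Only the endpoints of $J$ matter. In coordinates on the affine hull of $A$, this is therefore a feasible and bounded linear program with $O(|A|^2)$ variables and constraints. By Lemma 2, an optimal point $x_J$ satisfies

$$R_\sigma(x_J)\le(\sigma+1)\Lambda_J\qquad\text{whenever }\frac{\sigma}{\sigma+1}\in J.\tag{4}$$

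We bound $\Lambda_J$ through the trace of a dual matrix of low rank. Trace duality combined with Hilbert–Schmidt estimates is an idea taken from the theory of projection constants, see König, Lewis, and Lin (1983).

**Lemma 3** (Dual description)**.** *There are a matrix $U$, a probability vector $\pi$, numbers $q_b\in\pi_bJ$ and a real $t$ such that*

1. *$-q_b\le U_{ab}\le\pi_b-q_b$ for all $a,b$;*
2. *for each $a$, the map $b\mapsto U_{ab}/w_b$ is the restriction of an affine function, so that $\operatorname{rank}U\le k+1$;*
3. *$w^\top U=-t\,w^\top$;*
4. *$\Lambda_J=\operatorname{tr}U+t$.*

**Proof.** The matrices satisfying property 1 for some $\pi$ and $q$ form a polytope $\mathcal U$. Put $[U,T]=\sum_{a,b}(w_a/w_b)U_{ab}T_{ab}$. For fixed $\pi$ and $q$, the maximum of $[U,T]$ is $\sum_b((\pi_b-q_b)P_b(T)+q_bN_b(T))$. Hence $c_J(T)=\max_{U\in\mathcal U}[U,T]$.

The certificates, for all $x$ together, form an affine space $\mathcal T$. By linear programming duality some $U\in\mathcal U$ has $\min_{T\in\mathcal T}[U,T]=\Lambda_J$. A linear function bounded below on an affine space is constant there, so $[U,T]=\Lambda_J$ on all of $\mathcal T$.

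Adding an affine dependence $\xi$ of $A$ to row $a$ of a certificate preserves (3). Thus $\sum_b\xi_bU_{ab}/w_b=0$ for all such $\xi$, which is property 2.

Adding the same vector $\xi$, with $\sum_b\xi_b=0$, to every row turns a certificate for $x$ into one for $x-\sum_b\xi_bb$. Thus $\sum_aw_aU_{ab}/w_b$ does not depend on $b$, which is property 3.

Finally, $[U,I-\mathbf 1w^\top]=\operatorname{tr}U+t$. □

This leads to the main result.

**Theorem 4.** *For every $\sigma\ge1$, the point $x_J$ with $J=\{\sigma/(\sigma+1)\}$ satisfies*

$$f_\nu(x_J)\le\frac{k}{k+1}\,(\sigma+1)\,f_\nu(m_\nu)$$

*for all gauges $\nu$ on $\mathbb R^d$ of skewness at most $\sigma$.*

**Proof.** By (4) it suffices to show that $\Lambda=\Lambda_J\le k/(k+1)$, and we may suppose $\Lambda\ge\frac12$. Take $U,\pi,t$ from Lemma 3 and put $\kappa=\frac{\sigma}{\sigma+1}-\frac12\ge0$. Property 1 becomes

$$|U_{ab}+\kappa\pi_b|\le\pi_b/2.$$

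Hence $\operatorname{tr}U\le\frac12-\kappa$, and property 4 gives

$$t-\kappa\ge\Lambda-\tfrac12\ge0.\tag{5}$$

If $t=0$, then $\Lambda=\frac12$ and we are done. So let $t>0$. By property 3 no column of $U$ vanishes, and therefore all $\pi_b>0$. Define

$$e_a=\sqrt{\pi_a},\qquad B_{ab}=e_aU_{ab}/e_b,\qquad C=B+\kappa ee^\top.$$

Then $\|e\|=1$ and $|C_{ab}|\le e_ae_b/2$, so $\|C\|\le\frac12$.

Let $v$ be the positive unit vector proportional to $(w_a/e_a)_a$. Property 3 gives $v^\top B=-tv^\top$, so $v$ lies in the row space $W$ of $B$. Let $\Pi$ be the orthogonal projection onto $W$. Then $Q=\Pi-vv^\top$ is an orthogonal projection of rank at most $k$. We estimate $v^\top C$ and $QC$ separately.

With $c=\langle v,e\rangle$ we have $v^\top C=-tv^\top+\kappa c\,e^\top$. By (5),

$$\|v^\top C\|^2=(t-\kappa)^2+\kappa(2t-\kappa)(1-c^2)\ge(\Lambda-\tfrac12)^2.\tag{6}$$

Since $B\Pi=B$, we have $\operatorname{tr}(QB)=\operatorname{tr}B-v^\top Bv=\operatorname{tr}U+t=\Lambda$. By the Cauchy–Schwarz inequality,

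$$\Lambda\le\Lambda+\kappa\|Qe\|^2=\operatorname{tr}(QC)\le\|Q\|\,\|QC\|\le\sqrt k\,\|QC\|.\tag{7}$$

Together these give

$$\tfrac14\ge\|C\|^2=\|v^\top C\|^2+\|QC\|^2+\|(I-\Pi)C\|^2\ge(\Lambda-\tfrac12)^2+\frac{\Lambda^2}{k}.\tag{8}$$

Thus $\Lambda\ge\Lambda^2(k+1)/k$, as required. □

So the factor $\sigma+1$ drops by one third in the plane and by one quarter in space. By (2) no smaller factor is possible. Which instances need all of it?

**Theorem 5.** *We have $\inf_xR_\sigma(x)=\frac{k}{k+1}(\sigma+1)$ if and only if $k=\sigma=1$, or $A$ consists of $k+1$ points of equal weight.*

**Proof.** Sufficiency follows from Theorem 4, together with $R_\sigma\ge1$ in the first case and (2) in the second.

Conversely, assume equality and $(k,\sigma)\ne(1,1)$. In the previous proof we then have $\Lambda=k/(k+1)$, and $t>0$ by (5). Equality holds throughout (8), hence also in (6), in (7) and in the first inequality of (5). This has four consequences:

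- By (8), $|C_{ab}|=e_ae_b/2$ for all $a,b$, and $C=\Pi C$.
- By (5), $\operatorname{tr}U=\frac12-\kappa$, so $C_{aa}=\pi_a/2$ for all $a$.
- By (6), $\kappa=0$ or $v=e$. In both cases $v^\top C=-(\Lambda-\frac12)v^\top$.
- By (7), $Q$ has rank $k$ and $QC=(\Lambda/k)Q$.

Introduce the constants

$$\alpha=\frac{k-1}{k+1},\qquad\beta=\frac2{k+1},\qquad\text{for which}\quad\alpha+\beta=\alpha^2+k\beta^2=1.\tag{9}$$

We have found that

$$2C=\beta Q-\alpha vv^\top=\beta\Pi-vv^\top.\tag{10}$$

In particular $C$ is symmetric and $(2C)^2=2\beta C+\alpha vv^\top$. The diagonal of this identity reads $\pi_a=\beta\pi_a+\alpha v_a^2$. If $\kappa=0$, then $k\ge2$ and $\alpha>0$, so $v=e$ in this case too. Hence always $v=e$, which means $\pi=w$.

By property 2, $W$ now lies in the space of vectors $(e_b\ell(b))_b$ with $\ell$ affine. Both spaces have dimension $k+1$, so they coincide. Let $p_a$ be column $a$ of $\Pi$ divided by $e_a$. Its inner product with $(e_b\ell(b))_b$ is $\ell(a)$, so the $p_a$ are distinct.

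By (10), $\|p_a\|^2=k+1$ and $\langle p_a,p_b\rangle=\Pi_{ab}/(e_ae_b)\in\{0,k+1\}$. Being distinct, the $p_a$ are therefore orthogonal. So the projection $\Pi$ is diagonal with positive entries $(k+1)w_a$, and these must all equal 1. □

## 3. The best value when the skewness is unknown

The point of Theorem 4 depends on $\sigma$, whereas the centroid does not. In high dimension about 97% of the gain survives when this dependence is removed. Put

$$s=\sqrt2-1,\qquad\omega=4s(1-s)=12\sqrt2-16=0.9705\ldots$$

**Theorem 6.** *The point $x_J$ with $J=[\frac12,1]$ satisfies, for every gauge $\nu$ on $\mathbb R^d$,*

$$f_\nu(x_J)\le\Big(1-\frac{\omega}{k+4}\Big)(\sigma(\nu)+1)\,f_\nu(m_\nu).$$

**Proof.** Take $U,\pi,q,t$ from Lemma 3, so that $\pi_b/2\le q_b\le\pi_b$. The matrix $Y=U+\mathbf 1q^\top$ has rank at most $k+2$, and $0\le Y_{ab}\le\pi_b$. Define the nonnegative numbers

$$\delta_b=\sum_aw_aY_{ab}=q_b-tw_b,\qquad\varepsilon_1=1-\operatorname{tr}Y,\qquad\varepsilon_2=\sum_b\delta_b.$$

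Property 4 gives $\Lambda_J=1-\varepsilon_1-\varepsilon_2$. By (4) we must show that $\varepsilon_1+\varepsilon_2\ge\omega/(k+4)$. If $t\le0$, then $\varepsilon_2\ge\sum_bq_b\ge\frac12$, which suffices.

Let $t>0$. Then $\pi_b\ge q_b\ge tw_b>0$, so $u_b=tw_b/\pi_b$ lies in $(0,1]$. The matrix $D_{ab}=\sqrt{w_a/\pi_b}\,Y_{ab}$ has rank at most $k+2$, and $\|D\|^2\le\sum_{a,b}w_aY_{ab}=\varepsilon_2$. The Cauchy–Schwarz inequality, applied to $D$ and the projection onto its row space, gives

$$(\operatorname{tr}D)^2\le(k+2)\varepsilon_2.\tag{11}$$

By concavity, the square root lies above its piecewise linear interpolant at $0,\frac12,1$. That is,

$$\sqrt u\ge(1-s)u+s\min(1,2u)\qquad(0\le u\le1).$$

Moreover $\pi_b\min(1,2u_b)=\min(\pi_b,2q_b-2\delta_b)\ge\pi_b-2\delta_b$. Therefore

$$\begin{aligned}\sqrt t\,\operatorname{tr}D=\sum_b\sqrt{u_b}\,Y_{bb}&\ge\sum_b\sqrt{u_b}\,\pi_b-\varepsilon_1\\&\ge(1-s)t+s(1-2\varepsilon_2)-\varepsilon_1\\&\ge(1-s)t+s\eta,\end{aligned}$$

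where $\eta=1-2\varepsilon_2-3\varepsilon_1$ and we used $3s>1$.

If $\eta>0$, the arithmetic–geometric mean inequality yields $(\operatorname{tr}D)^2\ge\omega\eta$. If $\eta\le0$, the same bound is trivial. With (11) and $\omega<1$ we obtain

$$\omega\le(k+2+2\omega)\varepsilon_2+3\omega\varepsilon_1\le(k+4)(\varepsilon_1+\varepsilon_2).\qquad\square$$

The constant $\omega$ cannot be increased.

**Theorem 7.** *For each $k$ there is a weighted simplex in $\mathbb R^k$ for which, as $k\to\infty$,*

$$\inf_x\ \sup_{\sigma\ge1}\frac{R_\sigma(x)}{\sigma+1}\ge1-\frac\omega k-O(k^{-2}).$$

**Proof.** Spread weight $s$ equally over $n_1=\lfloor(k+1)/2\rfloor$ vertices, and weight $1-s$ equally over the other $n_2$ vertices. Suppose that $R_\sigma(x)\le(1-\varepsilon)(\sigma+1)$ for all $\sigma$, with $\varepsilon\ge0$. Taking $\sigma=1$ and $\sigma\to\infty$ in (1) gives, respectively,

$$\lambda_b(x)\le\frac{(1-2\varepsilon)w_b}{1-2w_b}\le\frac{w_b}{1-2w_b}-2\varepsilon w_b,\qquad\lambda_b(x)\le\frac{(1-\varepsilon)w_b}{1-w_b}\le\frac{w_b}{1-w_b}-\varepsilon w_b.$$

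Sum the first bound over the first group and the second bound over the second group. Since $\sum_b\lambda_b(x)=1$,

$$(1+s)\varepsilon\le\frac{s}{1-2s/n_1}+\frac{1-s}{1-(1-s)/n_2}-1=\frac{4s^2+2(1-s)^2}{k}+O(k^{-2}).$$

Finally, $4s^2+2(1-s)^2=(1+s)\omega$. □

Because $\omega<1$, the dependence on $\sigma$ in Theorem 4 is unavoidable for large $k$.

## 4. A reweighted centroid

For norms the optimal factor can be reached without linear programming. Let $k\ge2$ and take $\alpha,\beta$ from (9). Conditions (3) do not depend on the choice of affine coordinates, so in constructing certificates we may identify the affine hull of $A$ with $\mathbb R^k$.

For a positive vector $r=(r_a)_{a\in A}$ define

$$Z=\sum_a\frac{w_a}{r_a},\qquad x(r)=\frac1Z\sum_a\frac{w_a}{r_a}\,a,\qquad S=\sum_a\frac{w_a}{r_a}(a-x(r))(a-x(r))^\top,$$

$$\Phi(r)_b=\Big(\frac{\alpha^2}{Z}+\beta^2(b-x(r))^\top S^{-1}(b-x(r))\Big)^{1/2}.$$

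Taking a trace gives

$$\sum_bw_b\Phi(r)_b^2/r_b=\alpha^2+k\beta^2=1.\tag{12}$$

We iterate $r^{j+1}=\Phi(r^j)$ from $r^0=\mathbf 1$, so that $x(r^0)=g$. The scheme combines the reweighting of Weiszfeld (1937) with the change of density of Lewis (1978). For $k=3$ it is, up to scaling, the Lewis weight iteration of Cohen and Peng (2015), whose contraction argument we use below. Its fixed point equations also resemble those of the M-estimators of Maronna (1976). The approximation factor comes from the particular coefficients (9).

**Lemma 8.** *For every positive $r$ and every $\sigma\ge1$,*

$$R_\sigma(x(r))\le\alpha+\sigma\theta(r),\qquad\text{where }\ \theta(r)=\Big(\sum_aw_ar_a\Big)^{1/2}\max_b\frac{\Phi(r)_b}{r_b}.$$

**Proof.** Write $x=x(r)$ and put

$$K_{ab}=\beta(a-x)^\top S^{-1}(b-x)-\frac\alpha Z,\qquad T_{ab}=\alpha I_{ab}+\frac{w_b}{r_b}K_{ab}.$$

Since $\sum_b(w_b/r_b)(b-x)=0$, we have $\sum_bT_{ab}=0$ and $\sum_bT_{ab}(b-x)=(\alpha+\beta)(a-x)=a-x$. So $T$ is a certificate for $x$. For the same reason, $\sum_aw_aK_{ab}^2/r_a=\Phi(r)_b^2$. By the Cauchy–Schwarz inequality,

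$$P_b(T)+\sigma N_b(T)\le\alpha+\frac\sigma{r_b}\sum_aw_a|K_{ab}|\le\alpha+\sigma\Big(\sum_aw_ar_a\Big)^{1/2}\frac{\Phi(r)_b}{r_b}.$$

Now apply Lemma 2. □

**Lemma 9.** *The map $\Phi$ has a unique positive fixed point $r^*$, and $r^j\to r^*$.*

**Proof.** Consider triples $p=(\tau,L,z)$ with $\tau>0$, $L$ symmetric positive definite and $z\in\mathbb R^k$. Put

$$\rho_a(p)=(\tau^2+\|La-z\|^2)^{1/2},\qquad F(p)=\sum_aw_a\rho_a(p)-\alpha^2\log\tau-\beta^2\log\det L.$$

Because $A$ affinely spans $\mathbb R^k$, the first term of $F$ is a norm of $p$. So $F$ has compact sublevel sets within its open domain. Also $F$ is strictly convex: the logarithmic part is so on segments where $(\tau,L)$ varies, and the first term is so on segments where only $z$ varies.

For positive $r$ let

$$G(p;r)=F(p)+\sum_a\frac{w_a(r_a-\rho_a(p))^2}{2r_a}=\sum_a\frac{w_a}{2}\Big(r_a+\frac{\rho_a(p)^2}{r_a}\Big)-\alpha^2\log\tau-\beta^2\log\det L.$$

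Its minimizer $p(r)$ is given by $z=Lx(r)$, $\tau^2=\alpha^2/Z$ and $L^2=\beta^2S^{-1}$. Thus $\rho(p(r))=\Phi(r)$. With $p^j=p(r^j)$ we get, for $j\ge1$,

$$F(p^j)+\sum_a\frac{w_a(r_a^j-r_a^{j+1})^2}{2r_a^j}=G(p^j;r^j)\le G(p^{j-1};r^j)=F(p^{j-1}).$$

So the $p^j$ stay in a sublevel set, the $r^j$ stay in a compact set of positive vectors, and $r^{j+1}-r^j\to0$. Cluster points of $(r^j)$ therefore exist, and all of them are fixed points.

If $r$ is any fixed point, then $p(r)$ minimizes both $G(\cdot;r)$ and $G(\cdot;r)-F$. Hence $\nabla F(p(r))=0$. Strict convexity determines $p(r)$ uniquely, and with it $r=\rho(p(r))$. Convergence follows. □

For $k\ge2$ let $h=x(r^*)$. For $k=1$ let $h$ be the midpoint of the interval of weighted medians on the line through $A$. In both cases $h$ lies in the convex hull of $A$. It is affine equivariant, since invertible affine maps of $A$ leave $\Phi$ unchanged and preserve medians on a line.

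**Theorem 10.** *For every gauge $\nu$ on $\mathbb R^d$,*

$$f_\nu(h)\le\Big(\sigma(\nu)+\frac{k-1}{k+1}\Big)f_\nu(m_\nu).$$

*If $k\ge3$ and $w_{\min}$ denotes the least weight, then for all $j\ge0$ and $\sigma\ge1$,*

$$R_\sigma(x(r^j))\le\frac{k-1}{k+1}+\sigma\,w_{\min}^{-2^{-j}}.$$

**Proof.** For $k\ge2$, identity (12) gives $\theta(r^*)=1$, and Lemma 8 applies.

For $k=1$, the norm $\mu(z)=\max(\nu(z),\nu(-z))$ satisfies $\nu\le\mu\le\sigma(\nu)\nu$. By the Hahn–Banach theorem there is a $\mu$-nonexpansive affine projection onto the line through $A$, so $h$ minimizes $f_\mu$ on $\mathbb R^d$. Hence $f_\nu(h)\le f_\mu(h)\le f_\mu(m_\nu)\le\sigma(\nu)f_\nu(m_\nu)$.

Now let $k\ge3$, so that $\alpha\ge\beta$. With $\hat a=(a,1)$ and $\hat S=\sum_a(w_a/r_a)\hat a\hat a^\top$, block inversion gives

$$\Phi(r)_b^2=(\alpha^2-\beta^2)/Z+\beta^2\,\hat b^\top\hat S^{-1}\hat b.$$

So $\Phi$ is order preserving and homogeneous of degree $\frac12$. The numbers $\Delta_j=\max_b|\log(r_b^{j+1}/r_b^j)|$ therefore satisfy $\Delta_{j+1}\le\Delta_j/2$.

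As $|A|\ge4$, we have $r_b^1\ge\alpha\ge\frac12\ge w_{\min}^{1/2}$, while $r_b^1\le w_{\min}^{-1/2}$ by (12). Thus $e^{2\Delta_0}\le1/w_{\min}$. Again by (12), $\sum_bw_br_b^j\le e^{2\Delta_j}$. Hence $\theta(r^j)\le e^{2\Delta_j}\le w_{\min}^{-2^{-j}}$, and Lemma 8 completes the proof. □

Each step costs $O(|A|k^2)$ arithmetic operations and square roots. The point $h$ is also optimal in a sense that involves Euclidean distance alone.

**Corollary 11.** *Among all location rules on $\mathbb R^d$ that commute with invertible affine maps, the least worst-case factor for the Euclidean Fermat–Weber problem is $2d/(d+1)$, and $h$ attains it.*

**Proof.** Theorem 10 gives the upper bound. Suppose an equivariant rule has Euclidean factor $c$. Applying it to $MA$ shows that it has factor $c$ for every norm $z\mapsto\|Mz\|$ with $M$ invertible. The last assertion of Lemma 1, for an equally weighted $d$-simplex, then gives $c\ge2d/(d+1)$. □

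## 5. Concluding remarks

When a bound on the skewness is given, Theorems 4 and 5 determine the worst-case price of ignoring the gauge in every dimension. Without such a bound, Theorems 6 and 7 show that the best multiplier of $\sigma+1$ is $1-\omega/k+O(k^{-2})$. Its exact value for fixed $k$ remains open. We also do not know whether a simple iteration attains the factor of Theorem 4 when $\sigma>1$.
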